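# The Optimal Exponent for Distribution-Free Monotonicity Testing in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the testing of monotonicity of a function $f:[n]^d\to A$ when distance is measured by an arbitrary unknown distribution, from which the tester may draw samples. For fixed $d$, Halevy and Kushilevitz gave a tester with $O(\log^d n/\epsilon)$ queries. We improve this bound essentially quadratically, and determine the exponent of $\log n$ in every dimension:

- For every linearly ordered range, $(\log n)^{\lceil d/2\rceil+o(1)}/\epsilon$ queries suffice.
- For Boolean functions and $d\ge2$, $(\log n)^{\lfloor d/2\rfloor+o(1)}/\epsilon$ queries suffice.

The testers are adaptive, have one-sided error and draw $O(1/\epsilon)$ samples. Neither exponent can be lowered, even with two-sided error.

## 1 Introduction

A *property tester* [20, 14] reads a few values of a function and decides whether the function has a given property or is far from having it. What "far" means depends on how the points of the domain are weighted. In the *distribution-free* model of Goldreich, Goldwasser and Ron [14], the weights come from a distribution $D$ about which the tester knows only what it learns from samples. Halevy and Kushilevitz [15] showed that efficient testing is possible in this model for low-degree polynomials and for monotone functions on $[n]^d$. This paper concerns the second of these results. We first recall the relevant work.

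*Monotonicity under restricted distributions.* Under the uniform distribution and for constant $\epsilon$, testing monotonicity with a general range takes $\Theta(\log n)$ queries on the line [11, 13] and $\Theta(d\log n)$ queries on $[n]^d$ [6, 7]. Product distributions are treated in [2, 5]. Chen, Ferreira Pinto, Harms and Servedio [8] recently studied testers that may abstain when an assumption on $D$ fails.

*Monotonicity under arbitrary distributions.* The tester of [15, 17] makes $O(2^d\log^d n/\epsilon)$ queries. An exponential dependence on $d$ is necessary already on the Boolean cube [16], so the natural question for fixed $d$ is the exponent of $\log n$. To our knowledge, no exponent below $d$ was known for general ranges in any dimension $d\geq 2$.

*Transitive-closure spanners.* A standard way to expose a violated pair $x\le y$ is to let each point query a fixed list of other points, chosen so that the lists of $x$ and $y$ share a point between $x$ and $y$. Such lists form a 2-transitive-closure spanner [4], an object also tied to local monotonicity reconstruction [21]. Berman et al. [3] proved that on $[n]^d$ these lists must have average length $\Omega(\log^d n)$. This method therefore cannot improve on [15].

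### 1.1 Our Contributions

*A faster tester.* For every fixed $d$ we give a distribution-free tester with query complexity
$$\frac1\epsilon\cdot(\log n)^{\lceil d/2\rceil}\cdot 2^{O\left(\sqrt{\log\log n\cdot\log\log\log n}\right)} .$$
For Boolean functions and $d\ge 2$, the exponent $\lceil d/2\rceil$ becomes $\lfloor d/2\rfloor$. In particular, $(\log n)^{1+o(1)}/\epsilon$ queries suffice for all functions on $[n]^2$ and for Boolean functions on $[n]^3$.

We view the two points of a violation as players who cannot communicate but may receive hints (Section 3). A hint with $\log n$ possible values lets them agree on one coordinate of a point between them. This is the common-prefix construction of spanners (see [3]), and it gives the exponent $d$. We show that essentially the same price buys *two* coordinates, where a general range counts as one additional coordinate, and that the last three coordinates can be bought together.

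To do this, each player shrinks a box around its own point, always in a direction on which the values at the corners depend. The two boxes coincide until they separate in some coordinate. If the other coordinates separate soon afterwards, one hint locates all these separations together. If they do not, then either the first separation is cheap to locate, or the players can move to a face of lower dimension. The details appear in Section 4.

An exponent near $d/2$ was also obtained for finding Tarski fixed points on $[n]^d$ by Chen and Li [9], following [12]. We do not use their decomposition theorems.

*Optimality.* Section 5 shows that both exponents are best possible. The argument combines two known ideas: spreading $D$ over so many violated pairs that no pair is sampled in full [16], and encoding $m$-dimensional boxes as $2m$-dimensional points, as in lower bounds for range searching [1].

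## 2 Definitions

We identify $[n]$ with $\{0,\dots,n-1\}$ and order $[n]^d$ coordinatewise. The range $A$ is linearly ordered. The dimension $d$ is fixed, and hidden constants may depend on it. Logarithms are to base 2.

**Definition 1.** *A pair $(x,y)$ is a* violation *of $f$ if $x\le y$ and $f(x)>f(y)$. A function with no violation is* monotone. *We call $f$* $(\epsilon,D)$-far *from monotone if $\Pr_{z\sim D}\{f(z)\ne g(z)\}\ge\epsilon$ for every monotone $g$.*

**Definition 2.** *A* distribution-free tester *receives $\epsilon$, query access to $f$ and independent samples from $D$. For every $D$, it must accept each monotone $f$, and reject each $(\epsilon,D)$-far $f$, with probability at least $2/3$. It has* one-sided error *if it never rejects a monotone function. Its* query complexity *counts both queries and samples.*

Let $L$ be the least power of two with $L\ge\max\{4,\log n\}$, and put
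$$\mu=\left\lceil\sqrt{\log L\cdot\log\log L}\,\right\rceil,\qquad M=2^\mu .$$
Thus $M^{O(1)}=(\log n)^{o(1)}$.

We extend $f$ to $[2^L]^d$ by replacing each coordinate $z_j$ with $\min\{z_j,n-1\}$. The extension of a monotone function is monotone. In Sections 3 and 4 queries go to the extension, and coordinates are regarded as $L$-bit strings.

## 3 Testers from Two-Player Protocols

A *player* is a deterministic algorithm that receives a point, queries $f$, and may ask for *hints*. To ask for a hint it names a number of options, and it is then given one of them. The *weight* of a run at a given moment is the product of the numbers of options named so far. The *load* of a run is the sum, over the queries made so far, of the weight at the time of the query.

**Definition 3.** *A* protocol *is a pair of players, called Low and High. It has* cost *$Q$ for a given range if the following holds for every $f$ with that range and every violation $(x,y)$ of $f$. When Low receives $x$ and High receives $y$, the hints can be chosen so that one of the players queries both points of some violation while its load is at most $Q$.*

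The hints may depend on $f$, $x$ and $y$, and the two players may get different hints. The tester tries all of them.

> **Tester$(f,\epsilon)$**
>
> Repeat $\lceil 2/\epsilon\rceil$ times:
> 1. Draw $z\sim D$.
> 2. For each of the two players, explore the tree of all its runs on input $z$. Abandon a run just before its load or its weight would exceed $Q$.
> 3. If the queried points contain a violation, **return FAIL**.
>
> **return PASS**

**Theorem 1.** *If the protocol has cost $Q\geq 1$, then Tester is a distribution-free monotonicity tester with one-sided error and query complexity $O(Q/\epsilon)$.*

We need the following standard fact (see [10, 15]).

**Lemma 1.** *If $f$ is $(\epsilon,D)$-far from monotone and $S\subseteq[n]^d$ contains a point of every violation, then $D(S)\ge\epsilon$.*

*Proof.* Let $g(z)=\max\{f(z'):z'\le z,\ z'\notin S\}$, where the empty maximum is the least value of $f$. Then $g$ is monotone and agrees with $f$ outside $S$. □

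*Proof of Theorem 1.* Consider one of the truncated trees, and follow it with uniformly random hints. A query node of weight $W$ is reached with probability $1/W$, and when reached it adds $W$ to the load. Hence the number of query nodes equals the expected final load, which is at most $Q$. This gives the query complexity.

A monotone function is never rejected. Suppose that $f$ is $(\epsilon,D)$-far, and let $S$ be the set of points $z$ that lead to FAIL. By Definition 3, $S$ contains a point of every violation. By Lemma 1, the tester accepts with probability at most $(1-\epsilon)^{2/\epsilon}<1/3$. □

## 4 A Protocol for the $d$-Dimensional Cube

We describe the players together with the correct hints; a player halts if it cannot act on a hint. Each hint will have the same number of options for both players, so they have the same weight $W$. Data known to both players is called *common*.

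The protocol succeeds as soon as one player has queried a violation. Throughout this section we therefore make the following assumption, and eventually contradict it.

(∗) *The points queried by a single player contain no violation of $f$.*

### 4.1 Preliminaries

**Definition 4.** *An* instance *of dimension $c$ consists of a common function $g$ on $[2^L]^c$, a point $x$ held and evaluated by Low, and a point $y$ held and evaluated by High, such that:*

1. *$x_j<y_j$ for all $j$, and $g(x)>g(y)$;*
2. *an evaluation of $g$ takes at most two queries to $f$, and a player that evaluates both points of a violation of $g$ has queried a violation of $f$.*

*An instance is declared either* Boolean, *in which case $g$ takes values in $\{0,1\}$, or* general. *Its* rank *is $c$ in the first case and $c+1$ in the second.*

There is no instance of dimension $0$, since its two points would coincide. We will lower the rank until this contradiction is reached.

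Let $I_l(p)$ be the interval of $L$-bit strings that share their first $l$ bits with $p$. For $l\ge L$ we set $I_l(p)=\{p\}$. Let $k_j\in\{0,\dots,L-1\}$ be the length of the longest common prefix of $x_j$ and $y_j$. If $l\le k_j$, then $I_l(x_j)=I_l(y_j)$. If $l>k_j$, then $I_l(x_j)$ lies entirely below $I_l(y_j)$, and both lie in $I_{k_j}(x_j)$.

Each player *colors* the points it evaluates. Low gives $z$ color 1 if $g(z)\ge g(x)$, and High gives $z$ color 1 if $g(z)>g(y)$; otherwise the color is 0. By (∗), each player's colors are monotone. The two rules disagree exactly when $g(y)<g(z)<g(x)$, and then Low's color is 0 and High's is 1. We call such a point $z$ a *separator*. A Boolean instance has none.

We use three elementary operations.

- **Fixing coordinate $j$.** Given a common $w$ with $x_j\le w\le y_j$, each player replaces its $j$-th coordinate by $w$ and evaluates $g$ at the new point. By (∗), Low's value does not decrease and High's does not increase. Restricting $g$ to $z_j=w$ lowers the rank by one. If $k_j$ is common, the players can take $w$ to be the last element of the left half of $I_{k_j}(x_j)$.
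- **Thresholding.** Given a common separator $z$, replace $g$ by the indicator of $g(\cdot)\ge g(z)$. The instance becomes Boolean and its rank drops by one.
- **Reversing.** Write $\bar p=2^L-1-p$. Apply $p\mapsto\bar p$ to every coordinate, reverse the order of the range, and exchange the names of the players. This complements the colors and preserves the rank. It allows us to assume that a given player is Low.

None of these operations changes $k_j$ for a surviving coordinate $j$. The players' partial knowledge of the numbers $k_j$ is recorded as follows.

**Definition 5.** *A* frame *consists of the following common data: a set $J$ of coordinates, a value for each coordinate outside $J$, and for each $j\in J$ a* window *$[a_j,a_j+r_j)$ that contains $k_j$. Here $a_j\ge0$ is an integer and $r_j$ is a power of two.*

*The* core *of the frame is the set of points $z$ that have the given values outside $J$ and satisfy $z_j\in I_{k_j}(x_j)$ for $j\in J$. We require the core to contain a point that some player has colored 0 and a point that some player has colored 1. The* width *of the frame is $\rho=\max_{j\in J}r_j$.*

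The values outside $J$ need not lie between the corresponding coordinates of $x$ and $y$; they only tell the players where to query. A frame is *full* if $J$ contains all coordinates. In that case the requirement on the core holds automatically, because of $y$ and $x$.

### 4.2 The walk

Consider a frame with $|J|\ge2$ and $r_j\ge M$ for all $j\in J$. Put
$$s_j=r_j/M,\qquad \kappa_j=\lfloor (k_j-a_j)/s_j\rfloor\in\{0,\dots,M-1\}.$$

A *position* is a vector $t\in\{0,\dots,M\}^J$. Low's *box* at $t$ is $\prod_{j\in J}I_{a_j+t_js_j}(x_j)$, with the coordinates outside $J$ set as in the frame. High's box is defined in the same way from $y$. Direction $j$ is *open* for a player at $t$ if $t_j<M$ and two corners of its box that differ only in coordinate $j$ have different colors.

Each player performs a *walk* that starts at $t=0$, and it evaluates all corners of every box it visits. The directions take *turns* in a fixed cyclic order. During the turn of $j$, the player increases $t_j$ by one (a *step*) for as long as $j$ is open; a turn may be empty. The walk ends when no direction is open. It has at most $|J|M$ steps, makes $O(M)$ queries and needs no hints.

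Direction $j$ is *crossed* at $t$ if $t_j>\kappa_j$, or equivalently if $a_j+t_js_j>k_j$. The players do not know which directions are crossed. At a given position, their boxes have the same interval in every uncrossed direction. In a crossed direction $j$, both intervals lie inside $I_{k_j}(x_j)$.

We distinguish four events, each of which may occur in either player's walk.

- **(E1)** The walk visits a position with no crossed direction, and a corner of its box is a separator.
- **(E2)** The walk steps in a direction $i$ from a position at which $i$ is the only crossed direction.
- **(E3)** The walk steps in an already crossed direction, from a position whose set $J'$ of crossed directions satisfies $2\le|J'|<|J|$.
- **(E4)** The instance is Boolean, $c=|J|=3$, and the walk visits a position at which exactly two directions are crossed and the third is not open.

A hint with $M^{O(1)}$ options can name an event together with the player, the position, the crossed directions and the corners involved.

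### 4.3 The protocol and its analysis

The protocol consists of *rounds*, each of which lowers the rank by two, followed by an *endgame*. Both are built from one subroutine, whose cases are specified in Lemmas 2–5.

> **Advance**
>
> If $r_j<M$ for some $j\in J$, receive $k_j$ as a hint and fix coordinate $j$.
>
> Otherwise perform the walk, receive a hint naming the first applicable case below, and act on it.
> 1. (E1) occurs: threshold at the separator.
> 2. (E2) occurs: fix a coordinate, or convert the instance (Lemma 2).
> 3. In a round, (E3) occurs: pass to a frame on $J'$ (Lemma 3).
> 4. In the endgame, (E4) occurs: remove a coordinate (Lemma 4).
> 5. Otherwise: shrink the windows (Lemma 5).

> **Protocol**
>
> Receive the set $\{j:x_j=y_j\}$ as a hint and fix these coordinates. The resulting instance is declared Boolean if the range is $\{0,1\}$, and general otherwise.
>
> While the rank is at least 4, perform a **round**:
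> - Start with the full frame whose windows are all $[0,L)$.
> - Call Advance until the rank drops. After a conversion, continue with the frame on $\{i,0\}$ from Lemma 2.
> - Take a surviving coordinate $j$ of the last frame, receive $k_j$ as a hint with $r_j$ options, and fix $j$.
>
> Then perform the **endgame**:
> - Start with the full frame whose windows are all $[0,L)$.
> - While $c\ge2$, call Advance, always continuing with the full frame and the current windows.
> - For the last coordinate $j$, receive $k_j$ as a hint with $r_j$ options, and fix $j$.

**Theorem 2.** *For every fixed $d$, monotonicity of $f:[n]^d\to A$ has a distribution-free tester with one-sided error and query complexity $L^{\lceil d/2\rceil}M^{O(1)}/\epsilon$. If $A=\{0,1\}$ and $d\ge2$, the query complexity is $L^{\lfloor d/2\rfloor}M^{O(1)}/\epsilon$. In both cases the tester draws at most $\lceil2/\epsilon\rceil$ samples.*

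We treat the cases of Advance in order. Case 1 needs no lemma: a box with no crossed direction is the same for both players, so the hint makes the separator common.

**Lemma 2.** *Suppose that (E2) occurs in direction $i$. Using hints with $M^{O(1)}$ options and $O(r_i)$ queries, the players can do one of the following.*

1. *Fix coordinate $i$.*
2. Convert *a general instance into a Boolean instance of the same rank, with one new coordinate, numbered $0$. The old numbers $k_j$ do not change, and $k_0\in[a_i,a_i+r_i)$. The players also obtain a frame on $\{i,0\}$ in which both windows are $[a_i,a_i+r_i)$.*

*Proof.* Assume that the event occurs in Low's walk, at position $t$. Let $l=a_i+t_is_i$ and $[\alpha,\beta]=I_l(x_i)$. Since $i$ is open, there are two corners of different colors on a line in direction $i$. Write $\ell(p)$ for the point of this line whose $i$-th coordinate is $p$. All other directions are uncrossed, so the hint makes $\ell$ common. By (∗), Low colors $\ell(\alpha)$ with 0 and $\ell(\beta)$ with 1. We have $k_i<l\le a_i+r_i$, and $l<L$ because $\alpha\ne\beta$.

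Both players perform a binary search on $\ell$, starting from the common interval $I_{a_i}(x_i)$. A player evaluates $\ell$ at the last element of the left half of its current interval. It keeps the left half if its color for this point is 1, and the right half otherwise. This is repeated $l-a_i\le r_i$ times.

By (∗), Low sees color 0 below $\alpha$ and color 1 from $\beta$ on, so it ends at $[\alpha,\beta]$. A further hint says whether High ends there as well. If it does, then $\beta$ is common and $x_i\le\beta<y_i$, so the players fix coordinate $i$.

Otherwise the two searches part at a separator, and the instance is general. At that point High goes left and Low goes right. Let $\gamma$ be the last element of High's final interval, so that $\gamma<\alpha$. High evaluated $\ell(\gamma)$ the last time it went left. Thus
$$g(\ell(\alpha))<g(x)\le g(\ell(\beta)),\qquad g(y)<g(\ell(\gamma)).$$
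Define a Boolean function $g'$ and two points by
$$g'(z,p)=1\iff g(z)>g(\ell(\bar p)),\qquad x'=(x,\bar\alpha),\qquad y'=(y,\bar\gamma),$$
where the last entry is the new coordinate $0$. Then $\bar\alpha<\bar\gamma$, $g'(x')=1$ and $g'(y')=0$.

The function of a general instance is a restriction of $f$, up to reversal, so evaluating $g'$ takes two queries. Suppose that $(z,p)\le(z',p')$ is a violation of $g'$. Then one of the pairs $(z,z')$ and $(\ell(\overline{p'}),\ell(\bar p))$ is a violation of $g$, since otherwise
$$g(z)\le g(z')\le g(\ell(\overline{p'}))\le g(\ell(\bar p))<g(z).$$
So we have a Boolean instance.

The strings $\alpha$ and $\gamma$ share their first $a_i$ bits but not their first $l$ bits. Hence $a_i\le k_0<l\le a_i+r_i$.

For the new frame, give the coordinates outside $\{i,0\}$ their values on $\ell$. Since $l$ exceeds both $k_i$ and $k_0$, the core contains $(\ell(\beta),\bar\alpha)$ and $(\ell(\beta),\bar\beta)$. Low evaluates these two points, and their values under $g'$ are 1 and 0. □

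**Lemma 3.** *If (E3) occurs, then a hint with $M^{O(1)}$ options gives a frame on $J'$ with unchanged windows.*

*Proof.* The direction of the step is open, so the box has two corners of different colors that differ only in a coordinate of $J'$. Their coordinates in $J\setminus J'$ are endpoints of uncrossed intervals, and the hint makes them common. Add these values to the frame. Every direction in $J'$ is crossed, so both corners lie in the new core. □

**Lemma 4.** *If (E4) occurs, then a hint with $M^{O(1)}$ options and $O(1)$ queries give a Boolean instance on the two crossed coordinates, with unchanged numbers $k_j$.*

*Proof.* Assume that the event occurs in Low's walk. Let $u$ be the uncrossed direction, and let $w$ be the first element of the box's interval in that direction. The hint makes $w$ common, and $w\le y_u$.

The frame is full, so the top corner of the box is at least $x$ and has value 1. Since $t_u<M$ and $u$ is not open, replacing coordinate $u$ of this corner by $w$ gives a corner $x'$ that also has value 1. High replaces $y_u$ by $w$ and evaluates the resulting point $y'\le y$, which has value 0 by (∗).

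In each crossed coordinate $j$, the string $x'_j$ shares at least $k_j+1$ leading bits with $x_j$. Hence $x'_j<y'_j$, and their common prefix has length $k_j$. Restrict $g$ to $z_u=w$. □

The next lemma is the source of the saving. It shrinks *all* windows by a factor of at least $M/\Delta$, for little more than the price of shrinking one window by that factor.

**Lemma 5.** *Suppose that neither (E1) nor (E2) occurs, and that one of the following holds:*

- *(a) (E3) does not occur;*
- *(b) the instance is Boolean, $c=|J|=3$, and (E4) does not occur.*

*Then there are $i\in J$ and a power of two $\Delta\le M$ such that hints with a total of $O(\mu M/\Delta)$ options give new windows, of length $r_i/M$ for $i$ and of length $r_j\Delta/M$ for each $j\in J\setminus\{i\}$.*

*Proof.* As long as no direction is crossed, the players have the same box. Since (E1) does not occur, they color its corners alike, and so their walks coincide. This box contains the core. By Definition 5 and (∗), its bottom corner has color 0 for some player, hence for both. Likewise its top corner has color 1. Some edge of the box therefore has endpoints of different colors, and its direction is open because it is uncrossed.

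It follows that the walks coincide up to and including a step that crosses a direction. Call it the *first crossing*. Let $i$ be its direction and $t^*$ the position from which it is taken. Then $t^*_i=\kappa_i$, and $t^*_j\le\kappa_j$ for all $j$. Put
$$\delta=\max_{j\in J\setminus\{i\}}(\kappa_j-t^*_j+1),$$
and let $\Delta$ be the least power of two with $\Delta\ge\delta$. Then $\Delta\le M$ and $\delta>\Delta/2$.

Once $i$, $\Delta$ and $t^*$ are common, the players can use the windows that start at $a_j+t^*_js_j$ and have length $s_i$ for $j=i$ and $\Delta s_j$ for $j\ne i$. These contain the numbers $k_j$, and the core does not change. Naming $i$ and $\Delta$ takes $O(\mu)$ options. It remains to show that each player can then locate the first crossing in its own walk among $O(M/\Delta)$ candidates.

Fix a player and number the steps of its walk. Let $\tau_1<\dots<\tau_N$ be the last steps of the nonempty turns of $i$. Since (E2) does not occur, the first crossing ends its turn, so it is step $\tau_h$ for some $h$. We claim:

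*If $h+2\le N$, then all directions are crossed before the $(h+2)$-nd nonempty turn of $i$ begins.*

Indeed, at least two directions are crossed when the $(h+1)$-st nonempty turn of $i$ begins, since (E2) does not occur. In case (a), all directions must then be crossed. In case (b), the third direction has a turn, possibly empty, between the $(h+1)$-st and the $(h+2)$-nd nonempty turns of $i$. At the end of that turn it is not open. Since (E4) does not occur, it is crossed. This proves the claim.

Crossing all directions takes at least $\delta$ steps after the first crossing. So either $h\ge N-1$ or $\tau_{h+2}-\tau_h>\Delta/2$. On the other hand,
$$\sum_{h'=1}^{N-2}(\tau_{h'+2}-\tau_{h'})\le 2|J|M .$$
Hence at most $2+4|J|M/\Delta$ indices satisfy one of the two conditions. The player lists them from its own walk, and a hint selects $h$. This determines $t^*$. □

**Lemma 6.** *A round or an endgame that starts at weight $W_0$ ends at weight at most $W_0LM^{O(1)}$, and adds at most $W_0LM^{O(1)}$ to the load of each player.*

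*Proof.* We first check that the protocol can be carried out. Every call to Advance has $|J|\ge2$. In a round, case 5 satisfies hypothesis (a) of Lemma 5. In the endgame the rank is at most 3 and the frame is full. So either $|J|=2$, in which case (E3) is impossible and (a) holds, or the instance is Boolean with $c=|J|=3$, in which case (b) holds. When the rank first drops in a round, at most one coordinate of $J$ disappears, so another is available for the last instruction.

Call cases 1–4 of Advance, and the case $r_j<M$, *exceptional*. An exceptional call lowers the rank, makes $J$ smaller, or performs a conversion. A conversion happens at most once, so there are $O(1)$ exceptional calls. Every other call divides the length of some window by $M$. There are at most $d+1$ windows, and their lengths start at no more than $L$ and never increase. So there are at most $(d+1)(\log L)/\mu$ other calls.

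Consider the quantity $\Phi=W\rho$, which starts at $W_0L$. An exceptional call multiplies $W$ by $M^{O(1)}$ and does not increase $\rho$. By Lemma 5, any other call multiplies $W$ by $O(\mu M/\Delta)$ and divides $\rho$ by at least $M/\Delta$. Hence, between calls,
$$\Phi\le W_0L\cdot M^{O(1)}\cdot O(\mu)^{(d+1)(\log L)/\mu}\le W_0LM^{O(1)},$$
where we used $(\log L)(\log\log L)/\mu\le\mu$. The last instruction multiplies $W$ by at most $\rho$. So the final weight obeys the same bound, and so does the load added by that instruction.

A call to Advance makes $O(M+\rho)$ queries, each at weight at most $M^{O(1)}W$, where $W$ and $\rho$ are taken at the start of the call. It therefore adds at most $M^{O(1)}\Phi$ to the load. There are $O(\log L)\le M^{O(1)}$ calls, and the bound on the load follows. □

*Proof of Theorem 2.* The initial hint has at most $2^d$ options. The initial rank is at most $e$, where $e=d+1$ for a general range and $e=d$ for the Boolean range. Each round lowers the rank by two and is performed only at rank at least 4. The number of rounds, plus one for the endgame, is thus at most
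$$\nu=\max\{1,\lfloor e/2\rfloor\}.$$
By Lemma 6, the loads never exceed $L^{\nu}M^{O(1)}$.

If (∗) held to the end, the endgame would produce an instance of dimension 0, which is impossible. So one of the players queries a violation, and the protocol has cost $L^{\nu}M^{O(1)}$. For a general range $\nu=\lceil d/2\rceil$, and for the Boolean range with $d\ge2$ we have $\nu=\lfloor d/2\rfloor$. Theorem 1 completes the proof. □

*Remark 1.* The tester uses the values of $f$ only through comparisons, and its only randomness is the sample. The exponent in $M^{O(1)}$ depends on $d$, so the improvement over [15] is for fixed $d\ge2$ and large $n$. For $d=1$, their $O(\log n/\epsilon)$ bound is better than ours by this factor.

## 5 Optimality of the Exponents

We now show that the saving in Theorem 2 is the largest possible.

**Theorem 3.** *Fix $d$, and let $\epsilon\le1/2$. Every distribution-free monotonicity tester for integer-valued functions on $[n]^d$, even an adaptive one with two-sided error, has query complexity $\Omega\big((\log n/\log\log n)^{\lceil d/2\rceil}\big)$. For Boolean functions and $d\ge2$, the query complexity is $\Omega\big((\log n/\log\log n)^{\lfloor d/2\rfloor}\big)$.*

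*Proof.* For every $m\ge1$, we prove the bound with exponent $m$ for Boolean functions in dimension $2m$ and for integer-valued functions in dimension $2m-1$. The remaining cases follow by adding a dummy coordinate, or by regarding a Boolean function as integer-valued.

Let $n$ be large, and put
$$b=\lceil(\log n)^{2m}\rceil,\qquad h=\lfloor\log_b n\rfloor-2=\Theta(\log n/\log\log n),\qquad N=b^{h+2}\le n .$$
It suffices to work with side length $N$, extending functions as in Section 2. Elements of $[N]$ are written with $h+2$ digits in base $b$. After reflecting $m$ of the coordinates, the domain consists of the pairs $(u,v)\in[N]^m\times[N]^m$, where $(u,v)\le(u',v')$ means $u\le u'$ and $v\ge v'$.

*The construction.* For $t\in[b]$, *block* $t$ is the set of $u\in[N]^m$ all of whose coordinates have first digit $t$. Independently for each $t$, choose

- a point $p^t$ in block $t$, all of whose remaining digits are independent and uniform in $\{0,\dots,b-2\}$;
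- an independent uniform vector $k^t\in\{2,\dots,h+1\}^m$.

Let $R_t$ be the box of all $u$ such that, for every $i$, $u_i$ shares at least $k^t_i$ leading digits with $p^t_i$. Define $R_t^\circ\subseteq R_t$ in the same way, with "exactly" in place of "at least". Then $p^t\notin R_t^\circ$. The top corner $\max R_t$ lies in $R_t^\circ$, because its free digits all equal $b-1$. Put
$$x^t=(p^t,p^t),\qquad y^t=(\max R_t,\min R_t),$$
so that $x^t\le y^t$.

For $T\subseteq[b]$, let $F_T(u,v)=1$ if and only if $v\le u$ and there is no $t\in T$ with $u,v\in R_t$. Since each $R_t$ is a box, $F_T$ is monotone. We consider two random inputs.

- **Yes.** Choose $T\subseteq[b]$ uniformly. The function is $F=F_T$, and $D$ is uniform on $\{y^t:t\in T\}\cup\{x^t:t\notin T\}$.
- **No.** Let $F(u,v)=1$ if and only if $v\le u$ and there is no $t$ with $u\in R_t^\circ$ and $v\in R_t$. The distribution $D$ is uniform on all $2b$ points $x^t,y^t$.

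In a No input the pairs $(x^t,y^t)$ are disjoint violations, so $F$ is $(1/2,D)$-far from monotone.

*Indistinguishability.* We strengthen the oracle, so that a query names only $u$ and receives the entire function $F(u,\cdot)$. Consider a deterministic algorithm that receives $q\le h^m/10$ samples at the outset and then makes $q$ such queries.

Under both inputs, the samples come from distinct blocks with the same probability, which is at least $1-q^2/b=1-o(1)$. Given this event, the sample sequence has the same distribution under both inputs. Fix such a sequence, and let $T_0$ be the set of $t$ for which $y^t$ was sampled. The function $F_{T_0}$ is determined by the samples. Running the algorithm against it therefore gives a fixed sequence of queries.

A query outside all blocks is answered by both inputs as it is by $F_{T_0}$. A query $u$ in block $t$ can be answered differently only in the following situations. The probabilities are conditional on the samples.

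1. Block $t$ was not sampled, and $u\in R_t$. Then $u_1$ and $p^t_1$ have the same second digit, which has probability at most $1/(b-1)$.
2. The input is a No input, $x^t$ was sampled, and $u\in R^\circ_t$. At most one value of $k^t$ allows this, so the probability is at most $h^{-m}$.
3. The input is a No input, $y^t$ was sampled, and $u\in R_t\setminus R_t^\circ$. Then for some $i$, the numbers $u_i$ and $p^t_i$ agree in digit $k^t_i+1$. The sample does not reveal these digits of $p^t$, so the probability is at most $m/(b-1)$.

For large $n$, each of these bounds is at most $h^{-m}$. So under either input the run coincides with the run against $F_{T_0}$, except with probability at most $qh^{-m}\le1/10$. The acceptance probabilities under the two inputs differ by at most $1/5+o(1)<1/3$. By averaging, the same holds for randomized algorithms. This proves the Boolean bound.

*Dimension $2m-1$.* Let $f(u,v_1,\dots,v_{m-1})$ be the number of $v_m\in[N]$ with $F(u,v)=1$, and project $D$ by deleting $v_m$. For a Yes input, $f$ is monotone. For a No input, $f$ equals $p^t_m+1$ at the projection of $x^t$, and equals $(\min R_t)_m\le p^t_m$ at the projection of $y^t$. The projected pairs are thus still disjoint violations. One query to the strengthened oracle answers a query to $f$, so the same lower bound applies. □

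*Remark 2.* For constant $\epsilon\le1/2$, Theorems 2 and 3 differ by a factor of $(\log n)^{o(1)}$. We do not determine this factor, nor the optimal dependence on $d$. The exponent for Boolean functions is in contrast with product distributions, under which the query complexity need not depend on $n$ at all [19, 18].
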